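\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hel}{\mathrm{Hel}}

\title{Optimal Learning Curves of Node-perturbation Learning\\ with One Hidden Layer and a Distributed Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node-perturbation learning trains a network by correlating the noise injected into each unit with a scalar error. In linear networks, its learning time hardly depends on the number of hidden units. We show that nonlinear tasks obey a different law. The student has $H\gg1$ hidden $\tanh$ units and readout weights of size at most $H^{-1/2}$. It learns a single-index teacher with a nonzero linear part, online, from $N$-dimensional Gaussian inputs. We consider every rule that moves a unit's weights along the input by an odd function of that unit's perturbation, with any baseline and any adaptive step size. For $H\ll(N/\log^2N)^k$, every such rule needs order $NH^{1-1/k}$ examples to learn the degree-$k$ Hermite component of the teacher. The noisy-baseline rule of Cho et al., on a two-stage schedule, learns it from any larger order of examples. With the exact gradient, any order larger than $N$ suffices, regardless of the width. When the final readout has $\ell_1$ norm at most $B$, with $1\ll B\ll\min(\sqrt H,\sqrt N/\log N)$, we determine the optimal learning curve exactly, including its constant.
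\end{abstract}

\section{Introduction}
A network that is told only how well it performed must find out which of its units were responsible. Node-perturbation learning (NP learning) does this by adding noise to every unit and correlating the noise with the change in the error \cite{williams}. It needs no backward pass, which makes it a candidate for learning in the brain \cite{fiete} and in physical hardware \cite{oripov}. Its weakness is that all units share one scalar signal, so each unit receives the perturbations of the others as cross-talk noise. The basic question is how much this costs in a large network.

For linear perceptrons the answer is known. Werfel et al.\ \cite{werfel} found that learning slows down in proportion to the number of outputs $M$. Cho et al.\ \cite{cho} showed that the reference value of the error, called the baseline, may itself be noisy. Hara, Katahira, and Okada \cite{hara} solved Cho's model for a large input dimension $N$. Its shortest relaxation time is $N[M(1+\gamma)+2]$ examples, where $\gamma$ is the ratio of the baseline variance to the perturbation variance.

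For hidden units, the evidence points in two directions. The variance of the NP gradient estimate grows with the number of perturbed units \cite{ren}. Yet Hiratani et al.\ \cite{hiratani} showed analytically that, in a linear network, the learning time depends very weakly on the hidden width. Nonlinear multilayer networks have been studied mainly by simulation \cite{hiratani,dalm,oripov}. The minimax bounds for zeroth-order optimization \cite{duchi} concern worst-case convex objectives and do not decide the matter. We know of no earlier matching upper and lower bounds on the width dependence of NP learning for a nonlinear task.

In this paper, we give such bounds for online learning of a single-index teacher with a nonzero linear part from Gaussian inputs. The student has one layer of $H$ hidden units and one output. Its readout is distributed: no readout weight exceeds $H^{-1/2}$. Some condition of this kind is needed, since otherwise a learner could discard all but a few units. We obtain three results.
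\begin{enumerate}
\item For every NP rule, the squared overlap of each hidden unit with the teacher after $n$ examples is $O(n/(NH)+\log^2N/N)$. This holds even if the rule knows the teacher, so it is a cost of credit assignment alone.
\item For $1\ll H\ll(N/\log^2N)^k$, the threshold for learning the degree-$k$ part of the teacher is $n\asymp NH^{1-1/k}$. Cho's rule attains it on a two-stage schedule. The width independence found for linear networks thus corresponds to $k=1$, and the cost approaches one example per synapse as $k$ grows.
\item When the $\ell_1$ norm of the final readout is large, but small compared with $\sqrt H$ and $\sqrt N/\log N$, we find the exact limit of the smallest generalization error over all these rules.
\end{enumerate}

The lower bounds use the symmetry of an NP update under reversal of one unit's perturbation. Optimizing the gain of an order parameter over all update functions goes back to Kinouchi and Caticha \cite{kinouchi}. The two-stage schedule, including the resetting of biases, is borrowed from analyses of one large gradient step \cite{ba,damian}. Moniri et al.\ \cite{moniri} showed, for exact gradients and $H\propto N$, that larger steps make polynomial components learnable one degree at a time. Their thresholds correspond to the overlap $H^{-1/(2k)}$ that appears below. Our contribution is to determine how many examples NP learning needs to produce and use that overlap.

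Section 2 defines the model and proves the bound on the order parameters. Section 3 derives the lower bound on the generalization error, the matching upper bound, and the exact learning curve. Section 4 concludes. The appendix treats the exact gradient for comparison.

\section{Formulation}
We first specify the networks and the class of learning rules, and then study their order parameters.

\subsection{Model}
At each step, a fresh input $\bm x\sim\mathcal N(0,I_N)$ is drawn. The teacher output is $d=f(z)$, where $z=\bm u\cdot\bm x$, $\|\bm u\|=1$, and $f$ is a fixed function of polynomial growth. We expand $f=\sum_{j\ge0}f_jh_j$ in the orthonormal Hermite polynomials. The student output and the generalization error are
\begin{equation}
y=\sum_{i=1}^HV_i\,\phi(\bm w_i\cdot\bm x+b_i),\qquad \phi=\tanh,\qquad
\varepsilon_g=\tfrac12\E_{\bm x}(d-y)^2 .
\end{equation}
We let $N\to\infty$. The width $H$ and the number of examples $n$ are at most $N^{C_0}$, for an arbitrary fixed $C_0$. The letter $C$ denotes constants that do not depend on $N$, and $o_P(1)$ denotes a quantity tending to zero in probability.

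Each input is evaluated twice. The perturbed output is
\begin{equation}
y_\xi=\sum_{i=1}^HV_i\,\phi(\bm w_i\cdot\bm x+b_i+\sigma\xi_i)+\sigma_0\xi_0,
\end{equation}
where $\xi_0,\dots,\xi_H$ are independent standard Gaussians. The baseline output $y_\zeta$ is defined in the same way, with an independent noise $\sqrt\gamma\,\bm\zeta$ in place of $\bm\xi$. Put $E_\xi=\frac12(d-y_\xi)^2$ and $E_\zeta=\frac12(d-y_\zeta)^2$. For $\sigma=\sigma_0$, Cho's rule \cite{cho,hara} is
\begin{equation}
\bm w_i\leftarrow\bm w_i+\frac\eta N\,A\,\xi_i\,\bm x,\qquad A=\frac{E_\zeta-E_\xi}{\sigma_0}.\label{cho}
\end{equation}
Our lower bounds cover a much larger class.

\begin{definition}
An \emph{NP rule} starts with each $\bm w_i$ pointing in a uniformly random direction, and updates
\begin{equation}
\bm w_i\leftarrow\lambda_i\,[\bm w_i+F_i(\xi_i,y_\xi)\,\bm x],\qquad F_i(-\xi,y)=-F_i(\xi,y).\label{rule}
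\end{equation}
The function $F_i$ may depend arbitrarily on the past, the teacher, the input $\bm x$, and the baseline evaluation. The factors $\lambda_i>0$ are arbitrary. The quantities $V_i,b_i,\sigma,\sigma_0,\gamma$ may be chosen at every step as arbitrary functions of the past and the teacher.
\end{definition}

This class includes noiseless, noisy, and learned baselines, any transformation of the reward, adaptive step sizes for each unit, weight decay, and weight normalization. The readout may be trained by any method. Our main condition, imposed at every step, is
\begin{equation}
\sigma\le\sigma_0,\qquad \max_i|V_i|\le H^{-1/2}.\tag{D}
\end{equation}
Thus, the output is perturbed at least as strongly as the hidden units, and the readout stays at its usual initialization scale. The lower bound on the order of $n$ also holds under an alternative condition, in which the output need not be perturbed at all:
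\begin{equation}
0<\sigma\le1,\qquad \|\bm w_i\|,|b_i|\le C,\qquad V_i^2\le\frac CH\sum_{j\ne i}V_j^2\qquad\text{for all }i.\tag{D$'$}
\end{equation}

\subsection{Theory}
The order parameters are the overlaps $R_i=\bm u\cdot\bm w_i/\|\bm w_i\|$. Let $Z$ be a standard Gaussian and put $\hat\phi_j(\lambda,b)=\E[\phi(\lambda Z+b)h_j(Z)]$, so that $\sum_j\hat\phi_j^2\le1$. Mehler's formula and Bessel's inequality give
\begin{equation}
y_j:=\E_{\bm x}[y\,h_j(z)]=\sum_iV_iR_i^j\,\hat\phi_j(\|\bm w_i\|,b_i),\qquad
2\varepsilon_g\ge\sum_j(f_j-y_j)^2.\label{yj}
\end{equation}
By the triangle inequality,
\begin{equation}
\Bigl(\sum_{j\ge k}y_j^2\Bigr)^{1/2}\le\sum_i|V_i|\,|R_i|^k.\label{tail}
\end{equation}

We next measure how much the output reveals about the sign of one perturbation. Write $\Hel^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Conditionally on the past and on $\bm x$, let $I_i(\bm x)$ be the value of $\Hel^2$ between the laws of $(\xi_i,y_\xi)$ and $(-\xi_i,y_\xi)$. With $\hat{\bm x}=\bm x/\|\bm x\|$, define the \emph{credit} of unit $i$ at the current step as
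\begin{equation}
c_i=\sup_{\|\bm e\|=1}N\,\E_{\bm x}\bigl[(\bm e\cdot\hat{\bm x})^2I_i(\bm x)\bigr].
\end{equation}
It is a function of the past, and $c_i\le\sup_{\bm x}I_i(\bm x)$.

\begin{lemma}\label{credit}
Under (D), $c_i\le1/H$. Under (D$'$), $c_i\le C/H$.
\end{lemma}

\begin{proof}
We use three standard facts. Translating a density with Fisher information $J$ by $\Delta$ gives $\Hel^2\le J\Delta^2/4$. The quantity $\Hel^2$ is subadditive over independent coordinates. It does not increase under a common map or under the addition of independent noise.

Reversing $\xi_i$ translates the conditional law of $y_\xi$ by some $\Delta$ with $|\Delta|\le2\sigma|V_i\xi_i|$. If $\sigma V_i=0$, then $I_i=0$. Otherwise, under (D), the output noise has $J=\sigma_0^{-2}$, so $I_i\le\sigma^2V_i^2/\sigma_0^2\le1/H$.

Under (D$'$), put $S=\sum_{j\ne i}V_j^2$ and $\ell_j=\bm w_j\cdot\bm x+b_j$. The same translation is produced by shifting each activity $Y_j=\phi(\ell_j+\sigma\xi_j)$, $j\ne i$, by $\Delta V_j/S$. The density of $Y_j$ vanishes at $\pm1$, and its Fisher information satisfies
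\[
\sigma^2J_j=\E\bigl[(\xi_j-2\sigma Y_j)^2\cosh^4(\ell_j+\sigma\xi_j)\bigr]\le Ce^{4|\ell_j|}.
\]
Hence $I_i(\bm x)\le CV_i^2S^{-2}\sum_{j\ne i}V_j^2e^{4|\ell_j|}$. Since $N^2\E(\bm e\cdot\hat{\bm x})^4\le3$ and $\E e^{8|\ell_j|}\le C$, the Cauchy--Schwarz inequality gives $c_i\le CV_i^2/S\le C/H$.
\end{proof}

The next theorem takes the place of the order parameter equations. It holds for all NP rules and needs no condition on the readout.

\begin{theorem}\label{overlap}
Fix $\theta>0$. For every NP rule, with probability tending to one, the following holds for all $i\le H$ and $m\le n$:
\begin{equation}
-\log\bigl(1-(R_i^{(m)})^2\bigr)\le\frac{1+\theta}N\sum_{l<m}c_i^{(l)}+C\,\frac{\log^2N}N .
\end{equation}
Here superscripts denote the step, and $C$ depends only on $\theta$ and $C_0$.
\end{theorem}

\begin{proof}
Fix a unit and drop its index. Write $G=-\log(1-R^2)$.

\emph{Step 1: odd functions.} Condition on the past, $\bm x$, and the baseline evaluation. Let $p$ and $p'$ be the densities of $(\xi,y_\xi)$ and $(-\xi,y_\xi)$ with respect to a common measure. If $T(\xi,y_\xi)$ is bounded and odd in $\xi$, then
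\[
\E T=\tfrac12\int T(p-p'),\qquad \E T^2=\tfrac12\int T^2(p+p').
\]
Factor $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$. The Cauchy--Schwarz inequality then gives $(\E T)^2\le I(\bm x)\,\E T^2$. Therefore
\begin{equation}
\E\Bigl[2T-\frac{T^2}{1+\theta}\Bigr]\le(1+\theta)\,I(\bm x).\label{odd}
\end{equation}

\emph{Step 2: one update.} The overlap is invariant under positive rescaling. We may thus take $\|\bm w\|=1$ and write the new vector as $\bm w+\tau\hat{\bm x}$, where $\tau$ is odd in $\xi$. Primes denote values after the update. For $|R|<1$, put
\[
\bm e=\frac{\bm u-R\bm w}{\sqrt{1-R^2}},\qquad g=\bm e\cdot\hat{\bm x},\qquad
\delta^2=\frac{(4C_0+2)\log N}{N}.
\]
Call the input \emph{good} if $|\bm u\cdot\hat{\bm x}|$, $|\bm w\cdot\hat{\bm x}|$, and $|g|$ are all at most $\delta$. This fails with probability at most $6N^{-2C_0-1}$. Let $\vartheta>0$ be a small constant, and put $\Lambda=\vartheta^2/\delta^2$. We take $N$ large, so that in particular $\delta\le\vartheta$, and consider a good input.

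Suppose first that $|R|<\delta/\vartheta$. Since $\|\bm w+\tau\hat{\bm x}\|^2\ge(1-\delta)(1+\tau^2)$, we have $R'^2\le(R^2+\delta^2)/(1-\delta)$ for every $\tau$. Hence
\begin{equation}
\Lambda G'\le3.\label{small}
\end{equation}

Suppose next that $|R|\ge\delta/\vartheta$. Almost surely $g\ne0$, and we put $T=R\tau/(g\sqrt{1-R^2})$. Direct expansion gives
\begin{equation}
\frac{1-R'^2}{1-R^2}=1-g^2\,
\frac{2T-T^2\bigl[1-(\bm u\cdot\hat{\bm x})^2/R^2\bigr]}{1+2\tau\,\bm w\cdot\hat{\bm x}+\tau^2}.
\end{equation}
The square bracket lies in $[1-\vartheta^2,1]$. If $|T|\ge3$, the numerator is negative, so $G'\le G$. If $|T|<3$, then $|\tau|\le\vartheta|T|$, and the denominator differs from one by at most $5\vartheta^2|T|$. Use $-\log(1-X)\le X+X^2$ for $|X|\le\frac12$, together with $g^2\le\vartheta^2$. In both cases,
\[
G'-G\le g^2\bigl[2\tilde T-(1-C\vartheta^2)\tilde T^2\bigr],\qquad \tilde T=T\,1_{\{|T|<3\}},
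\]
where $C$ is an absolute constant. In particular, good inputs preserve $|R|<1$.

Now $\Lambda g^2\le\vartheta^2$, and $e^X\le1+X+X^2$ for $|X|\le1$. Choosing $\vartheta$ small in terms of $\theta$, we obtain
\[
e^{\Lambda(G'-G)}\le1+\Lambda g^2\Bigl[2\tilde T-\frac{\tilde T^2}{1+\theta}\Bigr].
\]
The function $\tilde T$ is odd in $\xi$. Apply Eq.~(\ref{odd}) and then average over $\bm x$. This gives
\begin{equation}
\E\bigl[e^{\Lambda(G'-G)}1_{\rm good}\mid\text{past}\bigr]\le e^{(1+\theta)\Lambda c/N}.\label{large}
\end{equation}

\emph{Step 3: iteration.} Let $\mathcal G_m$ be the event that $|R^{(0)}|\le\delta$ and all inputs before step $m$ are good. Put
\[
\Phi_m=1_{\mathcal G_m}\exp\Bigl\{\Lambda\Bigl(G^{(m)}-\frac{1+\theta}N\sum_{l<m}c^{(l)}\Bigr)\Bigr\}.
\]
We have $\Phi_0\le e^3$, and Eqs.~(\ref{small}) and (\ref{large}) give $\E\Phi_{m+1}\le\E\Phi_m+e^3$. By Markov's inequality and a union bound, with probability $1-O(1/N)$ we have both $\mathcal G_m$ and $\Phi_m\le N^{3C_0+1}$ for all units and all $m\le n$. Taking logarithms proves the theorem, since $1/\Lambda=O(\log N/N)$.
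\end{proof}

Under (D), with $t=n/N$, the theorem gives $1-R_i^2\ge e^{-(1+\theta)t/H-o(1)}$. For a single hidden unit, the width therefore plays the role that the number of outputs plays in the linear theory \cite{hara}, and no choice of baseline changes this.

\section{Results}
In this section, $B=B_N\ge1$ is a bound on $\sum_i|V_i|$ at the end of learning. The usual scale $|V_i|\le H^{-1/2}$ corresponds to $B=\sqrt H$, and the mean-field scale corresponds to $B=O(1)$. For a fixed degree $k\ge1$, put
\begin{equation}
n_k=\frac{NH}{B^{2/k}},\qquad\text{so that }n_k=NH^{1-1/k}\text{ when }B=\sqrt H .
\end{equation}
We first show that order $n_k$ examples are necessary, then that any larger order is sufficient, and finally treat the window $n\propto n_k$.

\begin{theorem}\label{lower}
Consider an NP rule that satisfies (D) or (D$'$) and ends with $\sum_i|V_i|\le B$. With probability tending to one,
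\begin{equation}
\sqrt{2\varepsilon_g}\ge\Bigl(\sum_{j\ge k}f_j^2\Bigr)^{1/2}
-C\Bigl(\frac n{n_k}+\frac{B^{2/k}\log^2N}N\Bigr)^{k/2}.
\end{equation}
In particular, if $n=o(n_k)$ and $B^{2/k}=o(N/\log^2N)$, then $\varepsilon_g\ge\frac12\sum_{j\ge k}f_j^2-o_P(1)$.
\end{theorem}

\begin{proof}
Lemma~\ref{credit} and Theorem~\ref{overlap} give $\max_iR_i^2\le Cn/(NH)+C\log^2N/N$. Substitute this into Eq.~(\ref{tail}) and use Eq.~(\ref{yj}).
\end{proof}

At the mean-field scale, the case $k=1$ shows that nothing beyond a constant is learned until $n$ is comparable to the number of synapses $NH$.

For the upper bounds, we assume $f_1\ne0$, as holds for every nonconstant monotone teacher. Replacing $(\bm u,f(z))$ by $(-\bm u,f(-z))$ if necessary, we take $f_1>0$. Fix $\sigma_0>0$ and $\gamma\ge0$. We use the following schedule, which is an NP rule satisfying (D).

\medskip\noindent\textbf{Stage 1} ($n_1$ examples). Fix a readout with $|V_i|\le H^{-1/2}$, and set $b_i=0$ and $\sigma=\sigma_0$. Take $0<\eta_0\le n^{-13}$ and initial weights of norm $\eta_0^2$. Update
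\[
\bm w_i\leftarrow\bm w_i+\eta_0(n_1N)^{-1/2}A\,\xi_i\,\bm x,
\]
where $A$ is Cho's signal in Eq.~(\ref{cho}). At the end, multiply $\bm w_i$ by $\lambda_i/\eta_0$, with $0<\lambda_i\le C$, and set new biases $b_i$.

\medskip\noindent\textbf{Stage 2} ($n_2$ examples). Freeze the hidden layer and perturb only the output. Starting from $\bm V=0$, apply Cho's rule
\[
V_i\leftarrow V_i+\frac{\eta'}H\,A\,\xi_0\,\phi(\bm w_i\cdot\bm x+b_i).
\]
After each step, project onto the convex set $\mathcal V=\{\bm V:\sum_i|V_i|\le B,\ \max_i|V_i|\le H^{-1/2}\}$. The final readout is the average $\bar{\bm V}$ of the iterates.

\medskip
For Theorem~\ref{exact}, we will also run Stage 1 with the signal $A=zy_\xi/\sigma$. Put $\beta=f_1\E\phi'(\sigma Z)$ for Cho's signal and $\beta=\E\phi'(\sigma Z)$ for this second signal. Let $A^0$ be the signal evaluated with all hidden weights equal to zero, and put $s=\E(A^0)^2$. We write $y_{\bm v}$ and $\varepsilon_g(\bm v)$ for the output and the error of the network with readout $\bm v$ after Stage 1.

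\begin{lemma}\label{stage1}
Let $n_1\ge\max(N,H)$, and let $\bm v$, $\lambda_i$, $b_i$ be chosen before Stage 1, with $\|\bm v\|\to0$. For either signal, $\E_{\bm x}(y_{\bm v}-\bar y)^2=o_P(1)$, where
\begin{equation}
\bar y(\bm x)=\sum_iv_i\,\E_Z\,\phi\Bigl(\lambda_i\bigl[\beta\sqrt{n_1/N}\,V_iz+\sqrt{s(\bm x)}\,Z\bigr]+b_i\Bigr).\label{ybar}
\end{equation}
Here $s(\bm x)=s\|\bm x\|^2/N+O(z^2/N)$ does not depend on $i$.
\end{lemma}

\begin{proof}
\emph{Removing the feedback.} With probability tending to one, all inputs, labels, and noise vectors in Stage 1 have norm at most $n$. Since $\phi$ is bounded, we then have $|A|\le Cn^2$ and $\|\bm w_i\|\le C\eta_0n^5$ throughout. The outputs differ from their values at zero weights by at most $C\eta_0n^7$, so $|A-A^0|\le C\eta_0n^8$. Thus, at the end of the updates, $\bm w_i/\eta_0$ is within $C\eta_0n^{11}$ of
\[
\tilde{\bm w}_i=(n_1N)^{-1/2}\sum_mA^0_m\,\xi_{im}\,\bm x_m,
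\]
where $m$ indexes the examples. This replacement changes $y_{\bm v}$ by at most $C\eta_0n^{12}\to0$ in $L^2$. We work with $\tilde{\bm w}_i$, whose summands are independent and identically distributed over $m$.

\emph{Properties of the signal.} At zero weights, $y_\xi=\sum_jV_j\phi(\sigma\xi_j)+\sigma\xi_0$ is a sum of independent centered terms, and $\|\bm V\|\le1$. The same holds for $y_\zeta$. Hence every moment of $A^0$ is bounded uniformly in $N$. Moreover, setting $\xi_i=0$ changes $A^0$ by $O(H^{-1/2})$ in every $L^p$.

These outputs are independent of the input, and Cho's signal equals $[d(y_\xi-y_\zeta)+\frac12(y_\zeta^2-y_\xi^2)]/\sigma$. Gaussian integration by parts therefore gives, for both signals,
\[
\E[A^0_m\xi_{im}\bm x_m]=\beta V_i\bm u .
\]

Fix a test input $\bm x$. Put $r=\|\bm x\|/\sqrt N$, $X_m=\bm x_m\cdot\bm x/\sqrt N$, and $Y_{im}=A^0_m\xi_{im}X_m$. Then $\tilde{\bm w}_i\cdot\bm x=n_1^{-1/2}\sum_mY_{im}$. Define $s(\bm x)=\E(A^0_mX_m)^2$. It has the stated form because $A_m^0$ depends on $\bm x_m$ only through $\bm u\cdot\bm x_m$. The properties above give
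\[
\E Y_{im}=\frac{\beta V_iz}{\sqrt N},\qquad
\mathrm{Var}\,Y_{im}=s(\bm x)+O\Bigl(\frac{r^2}{\sqrt H}\Bigr),\qquad
\E|Y_{im}|^p\le C_pr^p .
\]

\emph{The mean.} Since $\phi'''$ is bounded, Lindeberg's replacement of the $Y_{im}$ by Gaussians with the same mean and variance changes $\E\phi(\lambda_i\tilde{\bm w}_i\cdot\bm x+b_i)$ by at most $Cr^3/\sqrt{n_1}$. Since $\phi''$ is bounded, changing the variance to $s(\bm x)$ costs at most $Cr^2/\sqrt H$. As $\sum_i|v_i|\le\sqrt H\|\bm v\|$ and $n_1\ge H$,
\[
|\E y_{\bm v}(\bm x)-\bar y(\bm x)|\le C(r^2+r^3)\|\bm v\|.
\]

\emph{The variance.} The Efron--Stein inequality \cite{blm} states that $\mathrm{Var}\,\Psi\le\sum_m\E(\Psi-\Psi_m)^2$ if $\Psi$ is a function of independent variables and $\Psi_m$ does not depend on the $m$th one. Take $\Psi=y_{\bm v}(\bm x)$, and obtain $\Psi_m$ by deleting the $m$th summand from all $\tilde{\bm w}_i$. By Taylor's formula,
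\[
\Psi-\Psi_m=\frac{A^0_mX_m}{\sqrt{n_1}}\sum_i\kappa_i\xi_{im}
+O\Bigl(\frac1{n_1}\sum_i|v_i|Y_{im}^2\Bigr),
\]
where the coefficients $\kappa_i$ are independent of example $m$ and satisfy $|\kappa_i|\le C|v_i|$. Given these coefficients, $\sum_i\kappa_i\xi_{im}$ is Gaussian with variance at most $C\|\bm v\|^2$. The Cauchy--Schwarz and Minkowski inequalities yield
\[
\mathrm{Var}\,\Psi\le Cr^2\|\bm v\|^2+Cr^4\frac H{n_1}\|\bm v\|^2 .
\]
Averaging the squared bias and the variance over $\bm x$ gives $O(\|\bm v\|^2)\to0$.
\end{proof}

\begin{lemma}\label{stage2}
Condition on Stage 1. If $\eta'$ is below a small constant, then for every $\bm v\in\mathcal V$,
\begin{equation}
\E\,\varepsilon_g(\bar{\bm V})-\varepsilon_g(\bm v)\le
\frac{H\|\bm v\|^2}{\eta'n_2}+C\eta'\bigl(1+\varepsilon_g(\bm v)\bigr).\label{sgd}
\end{equation}
If $n/H\to\infty$, then $n_2=\lceil\sqrt{nH}\rceil=o(n)$ and $\eta'=\sqrt{H/n_2}$ give $\varepsilon_g(\bar{\bm V})=\min_{\mathcal V}\varepsilon_g+o_P(1)$.
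\end{lemma}

\begin{proof}
In Stage 2, $\E[A\xi_0\mid\bm x]=d-y$ and $\E[A^2\xi_0^2\mid\bm x]\le C(1+(d-y)^2)$. Let $\epsilon_m=\E\,\varepsilon_g(\bm V^{(m)})$. The error is convex in the readout, and projection does not increase the distance to $\bm v$. Hence
\[
\E\|\bm V^{(m+1)}-\bm v\|^2\le\E\|\bm V^{(m)}-\bm v\|^2
-\frac{2\eta'}H\bigl(\epsilon_m-\varepsilon_g(\bm v)\bigr)+\frac{C\eta'^2}H(1+\epsilon_m).
\]
Summing over $m$ and using Jensen's inequality gives Eq.~(\ref{sgd}). For the second statement, let $\bm v$ be a minimizer over $\mathcal V$. Then $\|\bm v\|\le1$ and $\varepsilon_g(\bm v)\le\frac12\E f^2$, so the nonnegative excess error has expectation $O(\sqrt{H/n_2})\to0$.
\end{proof}

\begin{theorem}\label{upper}
Let $f_1\ne0$, $B\to\infty$, $B\le\sqrt H$, $n/n_k\to\infty$, and $n/H\to\infty$. For every $\sigma_0>0$ and $\gamma\ge0$, Cho's rule on a two-stage schedule with at most $n$ examples achieves
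\begin{equation}
\varepsilon_g\le\frac12\sum_{j>k}f_j^2+o_P(1).
\end{equation}
One may take $\lambda_i=1$, a common bias $b$ outside a countable set, and $V_i=a_i/\sqrt H$ in Stage 1, with $a_i$ independent and uniform on $[-1,1]$.
\end{theorem}

The condition $n/H\to\infty$ follows from $n/n_k\to\infty$ whenever $B^{2/k}=O(N)$. It is thus automatic in the range of Theorem~\ref{lower}.

\begin{proof}
Discarding examples if necessary, assume also that $n=o(NH)$. Take $n_2$ from Lemma~\ref{stage2} and $n_1=n-n_2$. Put $\varrho=\beta\sqrt{n_1/(NH)}$. Then $\varrho\to0$ and $B\varrho^k\to\infty$.

The empirical moments of the $a_i$ converge in probability, and we condition on the $a_i$. The limiting moment matrix of $1,a,\dots,a^k$ is invertible. With probability tending to one, there are therefore numbers $|p_{ji}|\le C$ such that
\begin{equation}
\frac1H\sum_ip_{ji}\,a_i^l=1_{\{j=l\}},\qquad0\le j,l\le k.\label{dual}
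\end{equation}
Since $\|\bm V\|^2\to1/3$ and $\sum_iV_i^4\to0$, the first four moments of the outputs at zero weights converge. Hence $s$ tends to a constant $s_*$, which does not depend on $b$.

Write $\phi_s(b)=\E\phi(b+\sqrt sZ)$. This function is analytic, bounded, and nonconstant, so none of its derivatives vanishes identically. Take $b$ outside the countable set of zeros of the $\phi_{s_*}^{(j)}$, $j\ge0$. Write $\sum_{j\le k}f_jh_j(z)=\sum_{j\le k}\tilde f_jz^j$, and define
\begin{equation}
v_i=\frac1H\sum_{j=0}^k\frac{j!\,\tilde f_j\,p_{ji}}{\varrho^j\,\phi^{(j)}_{s_*}(b)}.\label{v}
\end{equation}
Then $|v_i|\le C\varrho^{-k}/H=o(B/H)$. Thus $\bm v\in\mathcal V$ for large $N$, and $\|\bm v\|\to0$.

Equation~(\ref{ybar}) now reads $\bar y=\sum_iv_i\phi_{s(\bm x)}(b+\varrho a_iz)$. Each derivative of $\phi_s$ is bounded uniformly in $s$. Taylor's formula and Eq.~(\ref{dual}) give
\begin{equation}
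\bar y=\sum_{j\le k}\tilde f_jz^j\,\frac{\phi^{(j)}_{s(\bm x)}(b)}{\phi^{(j)}_{s_*}(b)}+O(\varrho|z|^{k+1}).\label{taylor}
\end{equation}
Since $s(\bm x)\to s_*$ in probability, $\bar y$ tends to $\sum_{j\le k}f_jh_j$ in $L^2$. Lemmas~\ref{stage1} and \ref{stage2} complete the proof.
\end{proof}

At the usual readout scale, the two theorems give a staircase.

\begin{corollary}
Let $f_1\ne0$, $H\to\infty$, $B=\sqrt H$, and $n=\lceil NH^\nu\rceil$ with $n/H\to\infty$. Suppose that $0<\nu<1$ and that $1/(1-\nu)$ is not an integer. The optimal limiting error over NP rules satisfying (D) and ending with $\sum_i|V_i|\le B$ is
\[
\frac12\sum_{j>1/(1-\nu)}f_j^2,
\]
and Cho's rule on the two-stage schedule attains it.
\end{corollary}

\begin{proof}
Put $k=\lfloor1/(1-\nu)\rfloor$, so that $n_k\ll n\ll n_{k+1}$. Since $H^{1-\nu}=o(N)$ and $1/(k+1)<1-\nu$, we have $H^{1/(k+1)}=o(N/\log^2N)$. Apply Theorem~\ref{upper} with $k$ and Theorem~\ref{lower} with $k+1$.
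\end{proof}

Finally, we determine the shape of one step when $B\ll\sqrt H$. Describe a unit by its \emph{type} $\omega=(\rho,\lambda,b)\in[-1,1]\times(0,\infty)\times\mathbb R$, which records its relative overlap, weight norm, and bias. Define
\begin{equation}
q_j(\omega)=\rho^j\hat\phi_j(\lambda,b),\qquad
D_k=\min_{t_0,\dots,t_{k-1}}\ \sup_\omega\Bigl|q_k(\omega)-\sum_{j<k}t_jq_j(\omega)\Bigr|.\label{Dk}
\end{equation}
The $q_j$ are bounded. They are linearly independent, because the numbers $\hat\phi_j(1,b)=\phi_1^{(j)}(b)/\sqrt{j!}$ are all nonzero for generic $b$. Thus the minimum exists, and $D_k>0$ depends only on $k$ and the activation function. For example, $D_1=\sqrt{2/\pi}$.

\begin{theorem}\label{exact}
Let $f_1\ne0$, $B\to\infty$, $B=o(\sqrt H)$, $B=o(\sqrt N/\log N)$, and $n/n_k\to\alpha\in(0,\infty)$. Consider NP rules that satisfy (D) and end with $\sum_i|V_i|\le B$. Put
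\begin{equation}
\varepsilon^*(\alpha)=\frac12\Bigl(|f_k|-D_k\,\alpha^{k/2}\Bigr)_+^2+\frac12\sum_{j>k}f_j^2 .
\end{equation}
\begin{enumerate}
\item[(a)] Every such rule has $\varepsilon_g\ge\varepsilon^*(\alpha)-o_P(1)$.
\item[(b)] Some such rule has $\varepsilon_g=\varepsilon^*(\alpha)+o_P(1)$.
\item[(c)] Cho's rule on a suitable two-stage schedule has $\varepsilon_g\le\varepsilon^*(\chi\alpha)+o_P(1)$, where $\chi=f_1^2/[(1+\gamma)\E f^2]$.
\end{enumerate}
The rules in (b) and (c) may depend on $f$, but not on $\bm u$.
\end{theorem}

\begin{proof}
\emph{Part (a).} Fix $\theta>0$. By Lemma~\ref{credit} and Theorem~\ref{overlap}, with probability tending to one, $\max_i|R_i|\le\bar R$, where $\bar R\to0$ and $B\bar R^k\to((1+\theta)\alpha)^{k/2}$. Give unit $i$ the type $\omega_i=(R_i/\bar R,\|\bm w_i\|,b_i)$. By Eq.~(\ref{yj}), $y_j=\bar R^j\sum_iV_iq_j(\omega_i)$. With the minimizing coefficients in Eq.~(\ref{Dk}),
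\[
\Bigl|y_k-\sum_{j<k}t_j\bar R^{\,k-j}y_j\Bigr|\le D_kB\bar R^k .
\]
We may assume that $\varepsilon_g\le\frac12\E f^2$, since otherwise the claim is immediate. The $y_j$ are then bounded, so
\[
|y_k|\le D_k((1+\theta)\alpha)^{k/2}+o(1).
\]
By Eq.~(\ref{tail}), $\sum_{j>k}y_j^2\le(B\bar R^{k+1})^2\to0$. Insert these bounds into Eq.~(\ref{yj}) and let $\theta\to0$.

\emph{Parts (b) and (c): the signals.} For (b), spend the first $\lceil\sqrt{nN}\rceil=o(n)$ examples on estimating $\bm u$ by the unit vector $\hat{\bm u}$ along $\sum_md_m\bm x_m$. Since $n/N\to\infty$, we have $\|\hat{\bm u}-\bm u\|=o_P(1)$. Run Stage 1 with $A=(\hat{\bm u}\cdot\bm x)y_\xi/\sigma$, which is of the form (\ref{rule}). Conditionally on $\hat{\bm u}$, Lemma~\ref{stage1} applies with $\hat{\bm u}\cdot\bm x$ in place of $z$. This substitution changes any fixed polynomial by $o_P(1)$ in $L^2$, so we do not distinguish the two variables below. For (c), use Cho's signal. In both cases $n/H\to\infty$, so we can take $n_1=(1-o(1))n$.

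Fix $\sigma=\sigma_0$ for the moment. The Stage 1 readout chosen below has $\|\bm V\|\to0$, so only the output noise contributes to the limit of $s$. This limit is $1$ in case (b) and $(1+\gamma)\E f^2+O(\sigma^2)$ in case (c). Hence $\beta^2/s$ has a positive limit $\chi_\sigma$. As $\sigma\to0$, $\chi_\sigma$ tends to $1$ in case (b) and to $\chi$ in case (c). Put
\[
\varrho=\beta\sqrt{\frac{n_1}{NH}},\qquad \bar R=\frac{\varrho}{\sqrt s}.
\]
Then $\bar R\to0$ and $B\bar R^k\to(\chi_\sigma\alpha)^{k/2}$.

\emph{The types.} Fix a number $\psi$ with $|\psi|<D_k(\chi_\sigma\alpha)^{k/2}$. Write $\bm q=(q_0,\dots,q_k)$, and let $\mathcal K$ be the convex hull of all vectors $\pm\bm q(\omega)$. The origin is an interior point of $\mathcal K$. The support function of $\mathcal K$ satisfies
\[
\sup_\omega\Bigl|\sum_{j\le k}t_jq_j(\omega)\Bigr|\ge D_k|t_k| .
\]
Thus $(0,\dots,0,\pm D_k)$ lies in the closure of $\mathcal K$, and
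\[
\bm P=\bigl(0,\dots,0,\psi/(\chi_\sigma\alpha)^{k/2}\bigr)
\]
lies in its interior. Enclose $\bm P$ in a small simplex inside $\mathcal K$. Its vertices are finite convex combinations, so $\bm P$ is interior to the convex hull of $\pm\bm q(\omega_p)$ for finitely many fixed types $\omega_p=(\rho_p,\lambda_p,b_p)$.

Assign to each type a group of $H'=\lceil B\sqrt H\rceil=o(H)$ units. In Stage 1, give group $p$ the readout $\rho_p/\sqrt H$, and give all remaining units readout zero. At the end of the stage, give group $p$ the bias $b_p$ and the scale factor $\lambda_p/(s+\varrho^2\rho_p^2)^{1/2}$. Put
\[
\rho_p'=\frac{\rho_p}{(1+\bar R^2\rho_p^2)^{1/2}},\qquad\omega'_p=(\rho'_p,\lambda_p,b_p).
\]
Then $\bm q(\omega_p')\to\bm q(\omega_p)$. Also, $B\bar R^j\to\infty$ for $j<k$. Since $\bm P$ is an interior point, for large $N$ there are coefficients with $\sum_p|\mu_p|\le1$ such that
\begin{equation}
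\sum_p\mu_p\,\bm q(\omega'_p)=\Bigl(\frac{f_0}B,\frac{f_1}{B\bar R},\dots,\frac{f_{k-1}}{B\bar R^{k-1}},\frac{\psi}{B\bar R^k}\Bigr).\label{moments}
\end{equation}

\emph{The readout.} Set $v_i=B\mu_p/H'$ in group $p$, and $v_i=0$ elsewhere. Then $\bm v\in\mathcal V$ and $\|\bm v\|^2\le B/\sqrt H\to0$, so Lemma~\ref{stage1} applies. Replacing $s(\bm x)$ by $s$ in Eq.~(\ref{ybar}) costs $O(B/\sqrt N)\to0$ in $L^2$. The argument of $\phi$ in group $p$ then becomes
\[
\lambda_p\Bigl(\bar R\rho'_pz+\sqrt{1-(\bar R\rho'_p)^2}\,Z\Bigr)+b_p .
\]
By Mehler's formula, the $j$th Hermite coefficient of the resulting function is $B\bar R^j\sum_p\mu_pq_j(\omega_p')$. Its part of degree above $k$ has norm at most $B\bar R^{k+1}\to0$. By Eq.~(\ref{moments}), $y_{\bm v}$ therefore tends in $L^2$, in probability, to $\sum_{j<k}f_jh_j+\psi h_k$. Lemma~\ref{stage2} gives
\[
\varepsilon_g\le\frac12(f_k-\psi)^2+\frac12\sum_{j>k}f_j^2+o_P(1).
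\]
Now let $\sigma\to0$, and let $\psi$ approach the point of its closed range nearest to $f_k$, both sufficiently slowly with $N$. This proves (c) and, together with (a), proves (b).
\end{proof}

In this regime, the optimal error reaches the next plateau at the finite value $\alpha_c=(|f_k|/D_k)^{2/k}$. In part (c), baseline noise stretches the guaranteed learning curve by the factor $1+\gamma$. The same factor multiplies $M$ in the relaxation time of the linear model \cite{hara}.

\section{Conclusions}
We have determined the cost of a distributed hidden layer in online NP learning of a Gaussian single-index teacher with a nonzero linear part. For $1\ll H\ll(N/\log^2N)^k$, the degree-$k$ component has the sample threshold $NH^{1-1/k}$. No baseline, reward transformation, or step size schedule lowers this order, and a noisy baseline does not raise it. The exact gradient has no such width cost, as shown in the appendix. The favorable scaling of NP learning in linear networks therefore does not extend to nonlinear tasks.

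The lower bounds assume fresh examples and updates along the current input. They do not cover repeated passes over a data set, coordinatewise preconditioning, or learners that concentrate the credit on a few units. The upper bounds use a layerwise schedule with very small initial weights and one rescaling, and we do not claim that simultaneous training at a constant step size attains them. The exact shape of a step at $B\asymp\sqrt H$, and the corresponding law for several hidden layers, remain open.

\appendix
\section{Learning with the exact gradient}
For comparison, we show that the width cost disappears when the first stage uses the exact gradient. This is in the spirit of Refs.~\cite{ba,damian}.

\begin{proposition}
Let $f_1\ne0$, $B\to\infty$, $B\le\sqrt H$, and $n/N\to\infty$. Replace Stage 1 by one exact gradient step on $\lfloor n/2\rfloor$ examples, starting from zero hidden weights and biases. With suitable step sizes and a generic common bias in Stage 2, $\varepsilon_g=o_P(1)$.
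\end{proposition}

\begin{proof}
Take $f_1>0$ and $V_i=a_i/\sqrt H$ as in Theorem~\ref{upper}. At zero weights, the negative gradient for unit $i$ is proportional to $a_i\sum_md_m\bm x_m$. Fix $k$ and $\varrho\in(0,1)$, and normalize the step so that $\bm w_i=\varrho a_i\hat{\bm u}$ with $\|\hat{\bm u}\|=1$. Since $n/N\to\infty$, we have $\|\hat{\bm u}-\bm u\|=o_P(1)$.

Define $\bm v$ by Eq.~(\ref{v}) with $s_*=0$. Then $|v_i|\le C\varrho^{-k}/H$, so $\bm v\in\mathcal V$ for large $N$, and $H\|\bm v\|^2$ is bounded. The expansion (\ref{taylor}) gives
\[
\varepsilon_g(\bm v)\le\frac12\sum_{j>k}f_j^2+C_k\varrho+o_P(1).
\]
By Eq.~(\ref{sgd}) with $n_2=\lfloor n/2\rfloor$ and $\eta'=n^{-1/2}$, the conditional expectation of the error after Stage 2 obeys the same bound. Let $k\to\infty$ and $C_k\varrho\to0$ sufficiently slowly with $N$, and apply Markov's inequality.
\end{proof}

\end{document}
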